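# Gumbel Fluctuations of the Largest Eigenvalue over Principal Minors of Sublinear Size in Gaussian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $n\times p$ matrix with independent standard normal entries, and let $T_{m,n,p}$ be the largest eigenvalue found among the $m\times m$ principal minors of $W=X^\top X$. We determine its limiting distribution when $m\to\infty$, $m=o(p)$ and $m\log(p/m)=O(n)$. Centered at its mean and explicitly rescaled, $T_{m,n,p}$ converges with all moments to a centered Gumbel law, and the locally optimal minors form a Poisson process. This statement fails when $m$ is proportional to $p$. If moreover $n\asymp m\log(p/m)$, the restricted isometry constant of $X/\sqrt n$ has Gumbel fluctuations of order $1/n$. For the Gaussian orthogonal ensemble, we obtain the Gumbel law whenever $m\to\infty$ and $m=o(p)$.

## 1 Introduction

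The extreme eigenvalues of a single Gaussian random matrix are well understood. If $X$ is an $n\times p$ standard normal matrix with $n\asymp p$, the largest eigenvalue of $W=X^\top X$ has Tracy–Widom fluctuations (Johnstone, 2001).

Sparse estimation depends instead on all small principal minors of $W$ at once. In the regression model with design $X$, the sparse Riesz condition (Zhang, 2010) bounds the eigenvalues of every minor of $W/n$ of size at most $m$. In compressed sensing, the same eigenvalues define the restricted isometry constant (Candès and Tao, 2005). In both cases the upper constant is determined by
$$T_{m,n,p}=\max_{|S|=m}\lambda_1(W_S),$$
which is also the sparse principal component statistic under the null hypothesis.

Most known results concern the location of $T_{m,n,p}$. Cai, Jiang and Li (2021) proved a law of large numbers for fixed or very slowly growing $m$. Hu, Keita and Fu (2023), whose paper is our starting point, obtained the following bound.

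*If $m=o(n/\log p)$, then $T_{m,n,p}/n=1+O_p\big(\sqrt{m\log p/n}\big)$.*

Upper bounds in other regimes are due to Blanchard, Cartis and Tanner (2011) and Bah and Tanner (2014). Dong, Jiang, Pham and Yao (2026) found first-order limits for Wishart matrices with fixed $m$, and for Gaussian Wigner matrices with fixed or growing $m$. They list the limiting distribution as a problem for future research.

To our knowledge, limit laws are available in the literature only for fixed $m$. Feng, Tian, Wei and Yao (2022) proved a Gumbel law for the Gaussian orthogonal ensemble (GOE) and predicted one for Wishart matrices. Jiang and Qi (2024) treated deformed GOE and Wishart matrices with $m=2$. James and Lee (2014) derived a Gumbel law for the upper restricted isometry constant in a simplified model that assigns independent variables to different supports.

In this paper we prove the Gumbel law for $m\to\infty$, $m=o(p)$ and $m\log(p/m)=O(n)$. For growing sublinear $m$, this includes both the regime of Hu, Keita and Fu and the compressed sensing regime $n\asymp m\log(p/m)$. The Poisson approximation used for fixed $m$ relies on most supports being disjoint, whereas two typical supports now share about $m^2/p$ indices. Our argument has three parts.

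1. We count only locally optimal supports, called peaks, and show that high peaks are isolated.
2. A noisy copy of $X$ supplies a direction in which one peak can be raised while the others stay almost fixed. This bounds the limiting distribution function from below.
3. Given its top eigenpair, the event that a support is a peak is convex. The Gaussian correlation inequality then gives the matching upper bound.

Several ideas come from earlier work. The constraint on eigenvectors behind Lemma 1 appears for fixed $m$ in Feng et al. (2022), and in entropy form in Dong et al. (2026). Isolation is an overlap gap property, as in Gamarnik and Li (2018). Subag and Zeitouni (2017) obtained a Poisson limit for local optima of spherical spin glasses. Probing near-maximizers with independent noise follows Chatterjee (2014) and Ding, Eldan and Zhai (2015).

We write $|v|$ for the Euclidean norm, $\|B\|$ for the spectral norm, and $v_S$ for the restriction of $v$ to $S$. A vector is $k$-sparse if it has at most $k$ nonzero entries. We let $\|B\|_{(k)}$ be the maximum of $|v^\top Bv|$ over $k$-sparse unit vectors. "With high probability" means with probability tending to one.

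Section 2 fixes the setting, Section 3 states the results, and Section 4 contains the proofs.

## 2 Problem Setting

Let $X$ have independent $N(0,1)$ entries and columns $\mathbf x_1,\dots,\mathbf x_p$. Put
$$A=W/n-I,\qquad q(v)=v^\top Av,\qquad \lambda(S)=\lambda_1(A_S),$$
so that $T_{m,n,p}=n+n\max_{|S|=m}\lambda(S)$. The *eigenvector of $S$* is the unit top eigenvector of $A_S$, taken with a random sign and extended by zero.

Let $L=\log(p/m)$, $N=mL$ and $J(y)=y-\log(1+y)$. Define $\beta>0$, $\ell$ and $\theta$ by
$$J(\beta)=\frac{2N}{n},\qquad \ell=1+\beta,\qquad \theta=\frac{n\beta}{2\ell}.$$

An $m$-set $S$ is a *peak* if $\lambda(S)\ge\lambda(S')$ for every $m$-set $S'$ with $|S\cap S'|\ge m/2$. Let $\rho(s)$ be the expected number of peaks with $\lambda(S)>s$, and let $\bar\rho(s)$ be the expected number of all $m$-sets with $\lambda(S)>s$. By continuity we may choose $\tau$ with $\rho(\tau)=1$.

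The *height* of $S$ is $h(S)=\theta(\lambda(S)-\tau)$. We study
$$\Xi_n=\sum_{S\text{ peak}}\delta_{h(S)},\qquad F_n(x)=\mathbb P\Big(\max_{|S|=m}h(S)\le x\Big).$$

## 3 Main Results

Let $G$ have the Gumbel distribution function $\exp(-e^{-x})$. Its mean is Euler's constant $\gamma_E$.

**Assumption 1.** As $n\to\infty$, we have $m\to\infty$, $m/p\to0$ and $m\log(p/m)=O(n)$.

### 3.1 The Gaussian Wishart case

**Theorem 1.** *Suppose Assumption 1 holds. Then $\tau=\beta(1+o(1))$, and $\Xi_n$ converges in distribution, in the vague topology, to the Poisson process with intensity $e^{-x}dx$. Moreover,*
$$\frac{\beta}{2(1+\beta)}\big(T_{m,n,p}-\mathbb ET_{m,n,p}\big)+\gamma_E\xrightarrow{d}G,\tag{3.1}$$
*with convergence of all moments, and*
$$\mathbb ET_{m,n,p}=n\big(1+\beta+o(\beta)\big),\qquad \operatorname{var}(T_{m,n,p})\sim\frac{2\pi^2}{3}\Big(\frac{1+\beta}{\beta}\Big)^2 .$$

By interlacing, the maximum over $|S|\le m$ is the same random variable. If $m\log(p/m)=o(n)$, then $\beta\sim2\sqrt{N/n}$, which gives the following.

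**Corollary 1.** *If $m\to\infty$, $m=o(p)$ and $m=o(n/\log p)$, then*
$$\sqrt{\frac{m\log(p/m)}{n}}\,\big(T_{m,n,p}-\mathbb ET_{m,n,p}\big)+\gamma_E\xrightarrow{d}G .$$

**Remark 1.** The condition $m=o(p)$ cannot be dropped. Suppose $p\to\infty$, $m/p\to\alpha\in(0,1)$ and $N=O(n)$, and that $\frac{\beta}{2\ell}(T_{m,n,p}-b_n)\xrightarrow{d}G$ for some $b_n$. Then $b_n\asymp n$, and $\frac{\beta b_n}{2\ell}\log(T_{m,n,p}/b_n)\xrightarrow{d}G$.

The variables $\operatorname{tr}W\sim\chi^2_{np}$ and $T_{m,n,p}/\operatorname{tr}W$ are independent. The first contributes an asymptotically normal term with variance of order $n\beta^2/p\asymp1$. Thus $G$ would have a nondegenerate normal convolution factor, which its doubly exponential left tail rules out.

**Remark 2.** We identify the centering explicitly only to first order. We make no claim about non-Gaussian entries or about the fluctuations of the smallest Wishart eigenvalue over minors.

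### 3.2 The restricted isometry constant

The restricted isometry constant of order $m$ of $X/\sqrt n$ is $\delta_m=\max_{|S|=m}\|A_S\|$.

**Theorem 2.** *Suppose Assumption 1 holds and $n\asymp m\log(p/m)$. Then*
$$\frac{n\beta}{2(1+\beta)}\,(\delta_m-\tau)\xrightarrow{d}G .$$

### 3.3 Wigner matrix case

Let $\tilde W$ be a $p\times p$ GOE matrix, with $N(0,2)$ diagonal and $N(0,1)$ off-diagonal entries. Put $\tilde T_{m,p}=\max_{|S|=m}\lambda_1(\tilde W_S)$ and $\tilde V_{m,p}=\min_{|S|=m}\lambda_m(\tilde W_S)$.

**Theorem 3.** *If $m\to\infty$ and $m/p\to0$, then*
$$\sqrt{m\log(p/m)}\,\big(\tilde T_{m,p}-\mathbb E\tilde T_{m,p}\big)+\gamma_E\xrightarrow{d}G,\qquad \operatorname{var}(\tilde T_{m,p})\sim\frac{\pi^2}{6m\log(p/m)}.$$
*The same holds for $-\tilde V_{m,p}$.*

## 4 Technical Proofs

Under Assumption 1,
$$\beta=O(1),\qquad n\beta^2\asymp\theta\beta\asymp N,\qquad m=o(N),\qquad \binom pm=e^{N+o(N)} .$$
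It suffices to argue along subsequences, so we assume $\beta\to\beta_\infty\in[0,\infty)$. Positive constants $c,C$ may depend on $\sup\beta$ and on fixed parameters.

Besides Prékopa's theorem that marginals of log-concave functions are log-concave, we use three known results.

**(A) Gaussian correlation** (Royen, 2014). If $f,g\ge0$ are even and log-concave, then $\mathbb Efg\ge\mathbb Ef\,\mathbb Eg$ under every centered Gaussian law.

**(B) Talagrand's comparison inequality** (Vershynin, 2018, Sections 8.5–8.6). Let $(Y_t)$ be a centered Gaussian process with $L^2$-diameter $d$. Suppose $\|Z_s-Z_t\|_{\psi_2}\le\|Y_s-Y_t\|_{L^2}$ for all $s,t$. Then, for every $x>0$, with probability at least $1-2e^{-x}$,
$$\sup_{s,t}|Z_s-Z_t|\le C\big(\mathbb E\sup_tY_t+d\sqrt x\big).$$

**(C) Large deviations on the sphere** (Ben Arous, Dembo and Guionnet, 2001, Section 6). The *profile* of a unit vector $u\in\mathbb R^m$ is the empirical law of the numbers $\sqrt m\,u_i$. For uniform $u$, the profile satisfies a large deviation principle at speed $m$ in the weak topology. The good rate function is $\mathcal I(\nu)=\frac12\log(2\pi e)-\operatorname{Ent}(\nu)$ if $\int x^2d\nu\le1$, and $+\infty$ otherwise. Here $\operatorname{Ent}$ is differential entropy.

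### 4.1 High peaks are isolated

For $a\in[0,1]$, let $\phi(a)=\lim J(\beta a)/J(\beta)$. This function is strictly convex, and it equals $a^2$ if $\beta_\infty=0$. Put
$$w_*=\frac1{\phi'(1)}=\lim\frac{2N\ell}{n\beta^2}\in(0,1).$$
For $w\in[w_*,1)$, let $\nu_w$ have density proportional to $e^{-\kappa_w x^2}\mathbf 1\{x^2\ge w\}$, where $\kappa_w>0$ makes the second moment one. Let $a_w(t)$ be the part of this second moment carried by the largest fraction $t$ of the values of $x^2$.

If the profile of $u$ tends weakly to $\nu_w$, the second moments also converge. Hence $\max_{|B|\le tm}|u_B|^2\to a_w(t)$ uniformly in $t$. In particular $\max_iu_i^2\to0$.

**Lemma 1.** *For $w\in[w_*,1)$ and $0<t<1$, we have $\phi(a_w(t))<t$.*

*Proof.* Let $g=\phi^{-1}$. Then $g'$ is the decreasing quantile function of a law on $[w_*,\infty)$ with mean one. Differentiating $\phi(g(t))=t$ shows that this law has density proportional to $y^{-1}(y-c_0)^{-2}$, where $c_0=\lim J(\beta)/\beta<w_*$.

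The law of $x^2$ under $\nu_w$ also has mean one. Its density divided by the preceding one is proportional to
$$y^{1/2}(y-c_0)^2e^{-\kappa_w y}\mathbf 1\{y\ge w\}.$$
This ratio is strictly log-concave on its support and tends to zero, so it exceeds one exactly on a bounded interval. Since the masses and means agree, the two distribution functions cross exactly once, and the first law has the heavier tail. Thus $g-a_w$ strictly increases and then strictly decreases. It vanishes at $0$ and $1$, so it is positive in between. $\square$

For small $\gamma>0$, call an $m$-set $S$ with eigenvector $u$ *$\gamma$-regular* if the following three conditions hold.

- **(R1)** $\|A_S-\beta uu^\top\|\le\gamma\beta$.
- **(R2)** For every unit $v$ supported on $S$ and every unit $v'$ supported on $k\le m$ indices outside $S$,
$$\zeta^2+J(\xi)\le(k/m+\gamma)J(\beta),\quad\text{where }\ \zeta=\frac{\langle Xv,Xv'\rangle}{\sqrt n\,|Xv|},\quad \xi=q(v')-\zeta^2 .$$
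- **(R3)** The profile of $u$ is within $\gamma$ of $\nu_{w_*}$ in the bounded Lipschitz metric.

*Regular* means $\gamma_n$-regular for a deterministic sequence $\gamma_n\to0$, chosen to decrease slowly enough. All $o(1)$ terms are uniform over regular sets.

If a vector $d$ has $k\le m$ nonzero entries outside $S$, then (R1) and (R2) give
$$|q(d)-\beta\langle u,d\rangle^2|\le C\beta\sqrt{k/m+\gamma}\;|d|^2 .\tag{4.1}$$

**Lemma 2.** *(a) Under (R1) and (R2), every $m$-set $S'$ with $|S\cap S'|=tm$ satisfies*
$$J(\lambda(S')_+)\le J(\beta|u_{S\cap S'}|^2)+(1-t+C\gamma)J(\beta).$$

*(b) Let $S$ be regular, and let $v$ be a unit vector supported on an $m$-set $S'$ with $q(v)\ge(1-o(1))\beta$. Then either $|S\cap S'|=o(m)$ and $\langle u,v\rangle=o(1)$, or $|S\cap S'|=m-o(m)$ and $v=\pm u+o(1)$.*

*(c) Let $S$ be regular and $\|A'-A\|_{(m)}=o(\beta)$. The $m$-set maximizing $\lambda_1(A'_{S'})$ subject to $|S'\cap S|\ge m/4$ is a peak of $A'$. It shares $m-o(m)$ indices with $S$, and its eigenvector is $\pm u+o(1)$. This remains true after one index is deleted from $A'$.*

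*Proof.* In (a) we may assume $S'\ne S$. The eigenvector of $S'$ lies in the span of vectors $v,v'$ as in (R2), with $k=(1-t)m$ and $\langle u,v\rangle^2\le|u_{S\cap S'}|^2$. Let $\mu_1,\mu_2$ be the eigenvalues of $A$ compressed to this span. Computing the trace and determinant of the compression of $I+A$ gives
$$J(\mu_1)+J(\mu_2)=J(q(v))+\zeta^2+J(\xi).$$
Now (R1) and (R2) yield (a).

In (b), part (a) gives $\phi(a_{w_*}(t))\ge t-o(1)$. By Lemma 1, $t=o(1)$ or $t=1-o(1)$. Use (R3) in the first case and (4.1) in the second.

Part (c) follows from (b), because the constrained maximum is at least $(1-o(1))\beta$. If an index is deleted, test with $u$ after deleting that entry. $\square$

Call two $m$-sets *close* if they share more than $3m/4$ indices. Almost surely there are no ties, so distinct peaks share fewer than $m/2$ indices. Therefore *a given set is close to at most one peak of a given matrix*.

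We next record first-moment bounds. For unit $v$, we have $\mathbb Ee^{-\theta q(v)}\le\mathbb Ee^{\theta q(v)}=e^{\theta\beta-N}$. A $(1/L)$-net of a sphere of dimension at most $2m$ has $e^{o(N)}$ points. Hence, for $|S|\le2m$ and $x\ge-\theta\beta$,
$$\mathbb P(\|A_S\|>\beta+x/\theta)\le e^{-N+o(N)-(1-o(1))x}.$$
Together with $\lambda(S)\ge A_{ii}$ for $i\in S$, this gives
$$\bar\rho(\beta+x/\theta)\le e^{o(N)-(1-o(1))x},\qquad \bar\rho(s)\ge e^{N-nJ(s)/2-o(N)}\quad(\beta/2\le s\le2\beta).\tag{4.2}$$
Also, for a large constant $C_0$, the event $\mathcal R=\{\|A\|_{(2m)}\le C_0\beta\}$ satisfies
$$\mathbb E\big[e^{\theta\|A\|_{(2m)}/2};\mathcal R^c\big]\le e^{-3N}.\tag{4.3}$$

**Lemma 3.** *Fix $\gamma>0$ and let $s=\beta(1+o(1))$. The expected number of $m$-sets with $\lambda(S)>s$ that violate (R1) or (R2) is at most $e^{-cN}$.*

*Proof.* By (4.3) we may work on $\mathcal R$. For unit $v$, let $\mathbb P_v$ be the law under which the rows of $X$ are independent $N(0,I+\beta vv^\top)$. Then
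$$d\mathbb P/d\mathbb P_v=e^{-N-\theta(q(v)-\beta)}.$$
Take a $\kappa$-net of the unit sphere of each $S$, with $\kappa$ fixed. If $\lambda(S)>s$, the net point $v$ nearest to $u$ has $q(v)\ge(1-C\kappa)\beta$. Whenever events $E_{S,v}$ satisfy $\mathbb P_v(E_{S,v})\le e^{-c_1N}$, a small enough $\kappa$ gives
$$\sum_S\sum_{v}\mathbb P\big(E_{S,v},\ q(v)\ge(1-C\kappa)\beta\big)\le e^{-c_1N/2}.\tag{4.4}$$
The standard net bound gives $\mathbb P_v(\|A_S-\beta vv^\top\|>\gamma\beta/2)\le2\cdot9^me^{-cn\gamma^2\beta^2}$. This handles (R1).

For (R2), condition on $X_S$. For fixed $v,v'$, the variables $n\zeta^2$ and $n(1+\xi)$ are independent $\chi^2_1$ and $\chi^2_{n-1}$. Their densities show that $\mathbb E\exp\{b\,n(\zeta^2+J(\xi))/2\}\le C_b$ for each fixed $b\in(0,1)$ and large $n$.

For each $k$ there are at most $e^{kL+O(m)}$ pairs of net points. Taking $b$ near one, the probability that some net pair violates (R2) with $\gamma/2$ is at most $e^{-cN}$. On $\mathcal R$ and (R1), passing from the nets to all pairs costs at most $C\kappa\beta^2$. Finally, $\bar\rho(s)=e^{o(N)}$ by (4.2). $\square$

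**Lemma 4.** *Fix $\gamma>0$ and let $s=\beta(1+o(1))$. Then $\rho(s)\ge e^{-Cm}\bar\rho(s)$. The expected number of peaks with $\lambda(S)>s$ that are not $\gamma$-regular is $o(\rho(s))$.*

*Proof.* The eigenvector $u$ is uniform and independent of $\lambda=\lambda(S)$. Put $f=Au$. Given $X_S$, the entries $f_j$ with $j\notin S$ are independent $N(0,(1+\lambda)/n)$. When $\lambda=\beta(1+o(1))$, for fixed $w>0$,
$$\mathbb P(mf_j^2\ge w\beta^2\mid X_S)=e^{-(w/w_*+o(1))L}.\tag{4.5}$$
By Lemma 3 we may assume (R1) and (R2) with a parameter tending to zero slowly. The discarded sets have expected number $e^{-\omega_nm}\bar\rho(s)$, with $\omega_n\to\infty$.

*Lower bound.* Fix a small $\eta>0$ and put $w=w_*+3\eta$. Require that the profile of $u$ is $\nu_w+o(1)$ and that $mu_i^2\ge w_*+2\eta$ throughout $S$. This has probability at least $e^{-m\mathcal I(\nu_w)-o(m)}$. Indeed, the typical samples from $\nu_w^{\otimes m}$ fill volume $e^{m\operatorname{Ent}(\nu_w)-o(m)}$ and have squared norm $m+o(m)$, and we can project them radially.

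Require also that $mf_j^2\le(w_*+\eta)\beta^2$ for all $j\notin S$. By (4.5), this has conditional probability $e^{-o(m)}$. We show that $S$ is then a peak.

Let $S'=(S\setminus B)\cup B'$, with $|B|=|B'|=k\le t_0m$. Write a vector supported on $S'$ as $v=Ru+d$ with $d\perp u$, so that $d_B=-Ru_B$. By (4.1), with $\varepsilon=C\sqrt{t_0}$,
$$\begin{aligned}q(v)-\lambda|v|^2&\le2R\langle f_{B'},d_{B'}\rangle-(1-\varepsilon)\beta\big(|d_{B'}|^2+R^2|u_B|^2\big)\\&\le R^2\,\frac{\beta k}{m}\Big(\frac{w_*+\eta}{1-\varepsilon}-(1-\varepsilon)(w_*+2\eta)\Big).\end{aligned}$$
This is nonpositive for small $t_0=t_0(\eta)$. The range $t_0m\le k\le m/2$ is covered by Lemmas 1 and 2(a). Letting $\eta\downarrow0$, we get
$$\rho(s)\ge\bar\rho(s)\,e^{-m\mathcal I(\nu_{w_*})-o(m)}.\tag{4.6}$$

*Upper bound.* By (4.5), at least $m$ indices $j\notin S$ have $mf_j^2\ge(w_*-\eta)\beta^2$, except with conditional probability at most $\exp(-cme^{\eta L/2})\le e^{-N}$.

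Suppose more than $\eta m$ indices of $S$ have $mu_i^2<w_*-2\eta$. Let $B$ consist of $k=\lfloor t_0m\rfloor$ of these, and let $B'$ consist of $k$ of the outside indices just found. For $v=u-u_B+f_{B'}/\beta$ and small $t_0$, (4.1) gives
$$q(v)-\lambda|v|^2\ge(1-\varepsilon)|f_{B'}|^2/\beta-(1+\varepsilon)\beta|u_B|^2>0 .$$
So $S$ is not a peak.

It remains to count sets whose profile $\nu$ satisfies $\nu(x^2<w_*-2\eta)\le\eta$ and is at distance at least $\gamma$ from $\nu_{w_*}$. These closed sets of profiles decrease as $\eta\downarrow0$. By Gibbs' inequality, $\nu_{w_*}$ uniquely minimizes $\mathcal I$ among laws supported on $\{x^2\ge w_*\}$. Since $\mathcal I$ is a good rate function, its infimum over our closed set exceeds $\mathcal I(\nu_{w_*})$ for small $\eta$. Now (C) and (4.6) finish the proof. $\square$

Apply Lemma 4 and (4.2) at $s=(1\pm\varepsilon_n)\beta$, with $\varepsilon_n\to0$ slowly. This shows that $\tau=\beta(1+o(1))$.

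### 4.2 Moving one peak

**Lemma 5.** *(a) For $s=\beta(1+o(1))$ and fixed $a\in\mathbb R$, we have $\rho(s+a/\theta)=(e^{-a}+o(1))\rho(s)$. For each $\varepsilon>0$ and all large $n$,*
$$\rho(\tau+x/\theta)\le Ce^{-(1-\varepsilon)x}\qquad(x\ge0).\tag{4.7}$$

*(b) Let $\Xi$ be a subsequential limit of $\Xi_n$. There is a measure $\mathsf Q$ on point configurations such that, for all measurable $\Phi\ge0$,*
$$\mathbb E\sum_{x\in\Xi}\Phi(x,\Xi-\delta_x)=\iint\Phi(x,\Xi')\,e^{-x}dx\,\mathsf Q(d\Xi').\tag{4.8}$$

*Proof.* Let $X'$ be an independent copy of $X$. For small $\sigma>0$, put
$$X_1=\sqrt{1-\sigma^2}\,X+\sigma X',\qquad X_2=\sigma X-\sqrt{1-\sigma^2}\,X'.$$
These are independent standard normal matrices, and $X=\sqrt{1-\sigma^2}X_1+\sigma X_2$. By (4.3), we may assume that $\mathcal R$ holds for $X$, $X_1$, $X_2$ and $(X_1\pm X_2)/\sqrt2$. Then $A_1=X_1^\top X_1/n-I$ satisfies $\|A_1-A\|_{(m)}\le C\sigma\beta$.

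Given $S$, let $S_0$ maximize the top eigenvalue of $(A_1)_{S_0}$ subject to $|S_0\cap S|\ge m/4$. Let $v_0$ be the corresponding eigenvector, and put
$$y_0=X_1v_0/|X_1v_0|,\qquad z=\langle y_0,X_2v_0\rangle .$$
Suppose $X$ has law $\mathbb P_v$ while $X'$ remains standard. Given $X_1$, the variable $z$ is then normal, with variance at most $\ell$ and mean
$$\frac{\beta\sigma\sqrt{1-\sigma^2}}{1+\beta(1-\sigma^2)}\,\langle v,v_0\rangle\langle y_0,X_1v\rangle .$$
A deviation of $\sigma^2\beta\sqrt n$ from this mean has probability at most $2e^{-c\sigma^4N}$, so (4.4) applies.

Now let $\sigma\to0$ slowly, and use Lemmas 4 and 2(c). Apart from an expected number $o(\rho(s))$, every peak $S$ with $\lambda(S)>s$ is *good*, in the following sense: $S$ is regular, $S_0$ is a peak of $A_1$ sharing $m-o(m)$ indices with $S$, $v_0=\pm u+o(1)$, and
$$z=(1+o(1))z_*,\qquad z_*=\sigma\beta\sqrt{n/\ell}\to\infty .$$

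For a good $S$, replace $X_2$ by $X_2+(a/z_*)y_0v_0^\top$, and mark the resulting objects by a star. Uniformly over $m$-sparse unit vectors,
$$\theta\big(q^\star(v)-q(v)\big)=a\,\langle v_0,v\rangle\frac{\langle y_0,Xv\rangle}{\sqrt{n\ell}}+o(1).\tag{4.9}$$
The right side is bounded. It is $a+o(1)$ if $v=\pm u+o(1)$, and it is $o(1)$ if $\langle u,v\rangle=o(1)$. By Lemma 2, $S$ is replaced by a close peak $S^\star$ of height $h(S)+a+o(1)$. Every other regular peak is replaced by a close peak of the same height up to $o(1)$.

Given $X_1$ and one of its peaks $S_0$, this operation translates the standard normal variable $z$ by $a/z_*$. On the good event, the ratio of the densities before and after translation is $e^{a+o(1)}$. Closeness matches peaks of $A_1$ with peaks of $A$ injectively in both directions. Summing over $S_0$, we obtain for every $\Psi\ge0$
$$\mathbb E\sum_{S\text{ good}}\Psi(S^\star,X^\star)\le(e^a+o(1))\,\mathbb E\sum_{S\text{ peak}}\Psi(S,X).\tag{4.10}$$

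Thus $\rho(s+(a-o(1))/\theta)\ge(e^{-a}-o(1))\rho(s)$. Using both signs of $a$ and the monotonicity of $\rho$ proves the first claim of (a).

The sequence $s$ was arbitrary. So for each $\varepsilon$ there is $c_\varepsilon>0$ such that, for large $n$, $\rho(s+1/\theta)\le e^{-1+\varepsilon}\rho(s)$ whenever $0\le\theta(s-\tau)\le c_\varepsilon N$. This gives (4.7) for $x\le c_\varepsilon N$, and (4.2) covers larger $x$.

For (b), note that above any fixed height the number of peaks is tight, and with high probability all of them are regular. On this event, the operation creates no further peaks in a given bounded range of heights. To see this, take a peak of $X^\star$ in that range. By (4.9), its height for $X$ is bounded below. Move repeatedly to a better set for $X$ sharing at least $m/2$ indices, until a peak is reached. That peak is regular. By Lemma 2(b) and backward induction, every set on the path is close to it.

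Apply (4.10) to
$$\Psi(S,X)=f(h(S))\exp\Big(-\sum_{S'\ne S\text{ peak}}\psi(h(S'))\Big),$$
where $f,\psi\ge0$ are continuous with compact support. Let $\mathcal C_\psi(f)$ be the corresponding expected sum for $\Xi$. If $\psi>0$ on the supports of $f$ and $f(\cdot+a)$, the sums are bounded continuous functions of the point process. Hence $\mathcal C_\psi(f(\cdot+a))\le e^a\mathcal C_\psi(f)$.

Using $-a$ gives equality, and monotone convergence removes the restriction on $\psi$. Each $\mathcal C_\psi$ is therefore a multiple of $e^{-x}dx$. Uniqueness of Laplace functionals gives (4.8). $\square$

### 4.3 Eigenvectors of high peaks are spread out

Let $\mathcal D_K$ be the set of $m$-sparse unit vectors with $\sum_i(mv_i^2)^{9/4}\le Km$.

**Lemma 6.** *Fix $x\in\mathbb R$ and let $K\to\infty$. The expected number of peaks of height above $x$ whose eigenvector is not in $\mathcal D_K$ tends to zero.*

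*Proof.* Let $w$ exceed a large constant. We prove that
$$\mathbb E\,\#\{(S,i):S\text{ a regular peak},\ h(S)>x,\ w\le mu_i^2<2w\}\le Cmw^{-5/2}.\tag{4.11}$$
Summing over dyadic $w$ and using Markov's inequality and Lemma 4 then proves the lemma. By (R3), only $w=o(m)$ matters. Put $\Delta=wL=o(N)$.

*Step 1: rotating two columns.* For $i\ne j$, call $S\ni i,j$ an *$(i,j)$-peak* if it is optimal among the $m$-sets that contain $i,j$ and share at least $m/2$ indices with $S$. Rotating columns $i$ and $j$ preserves the law of $X$, the $(i,j)$-peaks, their heights, and (R1) and (R2). It rotates $(u_i,u_j)$ and changes the profile by $O(1/m)$.

Let $n_{ij}$ count the $(\gamma_n+C/m)$-regular $(i,j)$-peaks of height above $x$ with $mu_i^2,mu_j^2\in[w/4,3w]$. If $m(u_i^2+u_j^2)\in[w,3w]$, a uniform rotation gives $mu_j^2\le2$ with probability at most $Cw^{-1/2}$. It puts both values in $[w/4,3w]$ with probability at least $1/3$.

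Every $S$ has at least $m/2$ indices with $mu_j^2\le2$. So the left side of (4.11) is at most $Cm^{-1}w^{-1/2}\sum_{i\ne j}\mathbb En_{ij}$. It suffices to show
$$\sum_{i\ne j}\mathbb En_{ij}\le Cm^2/w^2 .\tag{4.12}$$

By Lemma 2(c), each $S$ counted by $n_{ij}$ is close to a peak $\hat S$ of height above $x$, with eigenvector $\hat u=u+o(1)$. For fixed $i,j$, the map $S\mapsto\hat S$ is injective. The triples $(S,i,j)$ with $m\hat u_i^2,m\hat u_j^2\ge w/16$ therefore contribute at most $(16m/w)^2\rho(\tau+x/\theta)$. By symmetry, it remains to treat the *exceptional* triples, those with $m\hat u_i^2<w/16$.

*Step 2: two nearby vectors with different fields.* For $v$ with $v_i=0$, put $H(v)=\langle\mathbf x_i,Xv\rangle/\sqrt{n\ell}$. Suppose $v=u+o(1)$ is an $(m-1)$-sparse unit vector. Then $q(v)=\beta(1+o(1))$, while $A_{ii}$ and $(Av)_i$ are $o(\beta)$. So the top eigenvalue of $A$ compressed to the span of $v$ and the basis vector $e_i$ is at least
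$$q(v)+(1-o(1))H(v)^2/(2\theta).\tag{4.13}$$

Obtain $v_1$ from $u$ by deleting entry $i$ and normalizing. Obtain $v_2$ from $\hat u$ in the same way if $i\in\hat S$, and otherwise by deleting an entry of smallest modulus on $\hat S$. Deleting an entry of square $t=o(1)$ lowers the Rayleigh quotient by at most $C\beta t$. Thus both vectors satisfy $\theta(q(v)-\tau)\ge-C\Delta$.

The eigenvalue equation gives $H(v_1)^2=(2+o(1))Lmu_i^2/w_*$, and likewise for $v_2$ and $\hat u$ if $i\in\hat S$. If $i\notin\hat S$, then (4.13) and the optimality of $\hat S$ give $H(v_2)^2\le CL$. For an exceptional triple and large $w$, it follows that
$$|H(v_1)|\le C\sqrt\Delta,\qquad |H(v_1)-H(v_2)|\ge c\sqrt\Delta .\tag{4.14}$$

*Step 3: exceptional triples are rare.* By Lemma 2(c), $S$ is close to a peak $S_0$ of the matrix without column $i$, with eigenvector $v_0=u+o(1)$. Put $y_0=Xv_0/|Xv_0|$ and write $\mathbf x_i=zy_0+g$ with $g\perp y_0$. For $v\in\{v_1,v_2\}$,
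$$H(v)=(1+o(1))z+H_g(v),\qquad H_g(v)=\langle g,Xv\rangle/\sqrt{n\ell}.$$
By (4.14), one of these two vectors has $|H_g(v)|\ge c_2\sqrt\Delta$ for a constant $c_2>0$. Also $z=(1+o(1))H(v_0)=o(\sqrt N)$.

Put $z_1=C_1\sqrt\Delta$. Replace $z$ by any $z'$ that has the sign of $H_g(v)$ and modulus in $[z_1,z_1+1]$. This changes $A$ by $o(\beta)$ in $\|\cdot\|_{(m)}$. By Lemma 2(c) and (4.13), the new matrix has a peak close to $S_0$ of height at least
$$-C\Delta+(1-o(1))(z_1+c_2\sqrt\Delta)^2/2\ge z_1^2/2+5\Delta,$$
provided the constant $C_1$ is large.

For fixed $i$ and $S_0$, the variable $z$ is standard normal and independent of $g$ and the other columns. Let $E(S_0)$ be the event, determined by $g$ and those columns, that some value of $z$ produces an exceptional triple leading to $S_0$. The interval for $z'$ has probability at least $e^{-z_1^2/2-\Delta}$. Distinct peaks $S_0$ are close to distinct peaks of the full matrix. So (4.7), with small $\varepsilon$, gives
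$$e^{-z_1^2/2-\Delta}\sum_{S_0}\mathbb P(E(S_0))\le\rho\Big(\tau+\frac{z_1^2/2+5\Delta}{\theta}\Big)\le e^{-z_1^2/2-4\Delta}.$$
For fixed $i,j$, the map $S\mapsto S_0$ is injective. Hence exceptional triples contribute at most $2p^2e^{-3wL}\le2m^2e^{-w}$. This proves (4.12). $\square$

### 4.4 A spike does not affect distant supports

For $\mathcal T\subset\mathbb R^p$, let $\omega(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}|\langle g,t\rangle|$, where the expectation is over an independent standard normal vector $g$. We set $\omega(\emptyset)=0$.

**Lemma 7.** *Let $D$ be a deterministic diagonal matrix, $Q>0$ and $\Delta\ge1$. Let $\Sigma$ be the set of $m$-sparse unit vectors with $|Dv|^2\le Q$ and $q(v)\ge\tau-\Delta/\theta$. Then*
$$\mathbb P\big(\omega(D\Sigma)>C\sqrt{\Delta Q}\big)\le Ce^{-\Delta}.$$

*Proof.* Sparsity alone gives $\omega(D\Sigma)\le C\sqrt{NQ}$. So we may assume $\Delta\le cN$, and then $q\ge0$ on $\Sigma$.

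Let $X'$ be an independent copy of $X$, and put $Y_v=\langle Xv,X'Dv\rangle/|Xv|$. Given $X$, this is a centered Gaussian process with variances at most $Q$ and
$$\|Y_v-Y_{v'}\|_{L^2}\ge\min_\pm|Dv\pm Dv'|.$$
Applying (B) to $|\langle g,Dv\rangle|$ gives $\omega(D\Sigma)\le C\,\mathbb E[\sup_\Sigma Y_v\mid X]+C\sqrt Q$.

Let $a^2=\Delta/(NQ)$. Diagonal scaling preserves sparsity, so
$$\Lambda=\max_{v\ m\text{-sparse},\,|v|=1}\frac{|(X+aX'D)v|^2}{n(1+a^2|Dv|^2)}-1$$
has the law of $\max_S\lambda(S)$. If $X'$ satisfies $\mathcal R$ and $\sup_\Sigma Y_v\ge0$, expanding the square gives
$$\theta(\Lambda-\tau)\ge c\sqrt{\Delta/Q}\,\sup_\Sigma Y_v-C\Delta .$$
Suppose $\mathbb E[\sup_\Sigma Y_v\mid X]$ exceeds a large multiple of $\sqrt{\Delta Q}$. By Gaussian concentration, $\theta(\Lambda-\tau)>2\Delta$ with conditional probability at least $1/2$. Now apply (4.7). $\square$

**Lemma 8.** *Fix an $m$-set $S$. With high probability, every $m$-set $S'$ with $k=|S\cap S'|>mL^{-18}$ has $h(S')\le-ckL$.*

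*Proof.* Let $U$ contain each index independently with probability $2m/p$. With high probability $|U|\ge m$. By permutation invariance we may take $S$ to be a uniform $m$-subset of $U$.

Put $\alpha_0=c_3L$, with $c_3$ small. For $0\le\alpha<\alpha_0$, let
$$M=\max_{S'}\big[h(S')+\alpha|S'\cap U|\big],\qquad Z(\alpha)=\mathbb Ee^{M/2}.$$
Let $S^*$ be the maximizer and $u$ its eigenvector. Then $Z(0)\le C$ by (4.7), and $Z'=\frac12\mathbb E[e^{M/2}|S^*\cap U|]$.

We may restrict this expectation to $\mathcal R'=\mathcal R\cap\{\lambda(S')\ge-1/2\text{ for all }S'\}$ at a cost of $e^{-N}$. This follows from (4.3) and $\mathbb P(\operatorname{tr}A_{S'}<-m/2)\le e^{-cnm}$. At most $mL^{-20}$ indices have $mu_i^2>L^{20}$. For the others, consider
$$E_i=\mathcal R'\cap\{i\in S^*,\ mu_i^2\le L^{20}\}.$$

Replace $\mathbf x_i$ by $\mathbf x_i\cos\varphi+g\sin\varphi$, with $g$ an independent standard normal vector. For each fixed $\varphi$ this preserves the law of $X$. Put $a_0=\sqrt{c_3/m}$, and on $E_i$ choose $\varphi$ and a test vector as follows.

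- If $|u_i|\ge a_0$, take $\tan\varphi$ to be a power of $1/2$ with $a=|u_i|\tan\varphi\in[a_0/2,a_0]$. Put $\bar u=u$, and obtain the test vector by replacing $u_i$ with $u_i/\cos\varphi$.
- If $|u_i|<a_0$, take $\varphi=\pi/2$ and $a=a_0$. Let $\bar u$ be $u$ with entry $i$ deleted, normalized, and test with $\bar u+ae_i$.

Only $O(\log L)$ angles occur. In both cases $q(\bar u)\ge\lambda(S^*)-C\beta a_0^2$. The test vector has squared norm $1+a^2$, and its image under the new matrix is $X\bar u\pm ag$.

With probability at least $e^{-C\alpha_0}$, we have $|g|^2\ge n(1-\beta)$ and $\pm\langle X\bar u,g\rangle\ge C'\sqrt{\alpha_0}\,|X\bar u|$. For large $C'$, this raises $h(S^*)$ by at least $\alpha_0$. These constants do not depend on $c_3$.

After such a change, $M$ does not decrease even if $i$ is removed from $U$, and the new maximizer still contains $i$. Hence
$$\mathbb E\big[e^{M/2};E_i\mid i\in U\big]\le C(\log L)\,e^{C\alpha_0}\,\mathbb E\big[e^{M/2};i\in S^*\mid i\notin U\big].$$
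Multiply by $\mathbb P(i\in U)=2e^{-L}$ and sum over $i$. For small $c_3$, we get $Z'\le mL^{-20}Z+e^{-N}$. So $Z(\alpha_0)\le C\exp(mL^{-19})$.

Put $k_0=\max(1,mL^{-18})$. A set with $k\ge k_0$ and $h(S')>-\alpha_0k/2$ would force $M\ge\alpha_0k_0/2$ at $\alpha=\alpha_0$. By Markov's inequality, this has probability at most $C\exp(k_0/L-c_3Lk_0/4)\to0$. $\square$

Let $\delta=\delta_n\to0$, and let $K\to\infty$ so slowly that $K^3(\delta^{1/9}+1/L)\to0$. Put
$$\mathcal V(S)=\{v\in\mathcal D_K:|\operatorname{supp}v\cap S|\le\delta m\}.$$
Fix $u\in\mathcal D_K$ supported on $S$, and $r>0$ with $r^2\le n(1+2\beta)$. Let $b$ and the $n-1$ rows of a matrix $Y'$ be independent standard normal vectors in $u^\perp$. For unit $v$, define
$$q^+(v)=\frac{\big(r|\langle u,v\rangle|+|\langle b,v\rangle|\big)^2+|Y'v|^2}{n}-1 .$$

**Lemma 9.** *For fixed $x$ and $\eta>0$, uniformly in $S$, $u$ and $r$,*
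$$\mathbb P\Big(\max_{\mathcal V(S)}q^+\le\tau+x/\theta\Big)\ge F_n(x-\eta)-o(1).$$

*Proof.* Write $X=\chi yu^\top+Y$, where $\chi=|Xu|$, $y=Xu/\chi$ and $Y=X(I-uu^\top)$. These three objects are independent, and $y$ is uniform on the sphere. We realize $b$ as $Y^\top y$, and $Y'$ as the part of $Y$ orthogonal to $y$. With high probability, $|\chi^2-n|\le n\beta$ and $|Yd|\le C\sqrt n|d|$ for all $2m$-sparse $d$.

Put
$$R=\langle u,v\rangle,\quad B=|\langle b,v\rangle|,\quad \Delta(v)=K+\theta(\tau-q(v))_+,\quad \varepsilon=K(\delta^{1/9}+1/L).$$

*Step 1: with high probability, $NR^2\le C\varepsilon\Delta(v)$ on $\mathcal V(S)$.* Let $k=|\operatorname{supp}v\cap S|$. Hölder's inequality gives
$$\sum_iu_i^2v_i^2\le\frac Km\Big(\frac km\Big)^{1/9},\qquad\text{so that}\qquad NR^2\le K\delta^{1/9}kL .$$
If $k>mL^{-18}$, the claim follows from Lemma 8.

Otherwise $|Dv|^2\le Q$, where $D=\operatorname{diag}(u)$ and $Q=K/(NL)$. The law of $X$ and the set $\mathcal V(S)$ are invariant under coordinate sign changes. So for this step we may give the entries of $u$ independent random signs. By Lemma 7 and (B), with probability $1-Ce^{-\Delta}$ we have $|R|\le C\sqrt{\Delta Q}$ for all such $v$ with $\Delta(v)\le\Delta$. Sum over $\Delta=K,2K,4K,\dots$

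*Step 2: with high probability, $B^2\le C\Delta(v)$ on $\mathcal V(S)$.* Define
$$q^\#(v)=(\chi^2R^2+|Yv|^2)/n-1,\qquad \Delta^\#(v)=K+\theta(\tau-q^\#(v))_++NR^2 .$$
These do not depend on $y$, and
$$\theta|q(v)-q^\#(v)|\le C\sqrt N|R|B .\tag{4.15}$$
Let $\Sigma^\#$ be the set of $m$-sparse unit vectors with $\Delta^\#(v)\le\Delta$, and put $\omega^\#=\omega(\Sigma^\#)$. The process $\langle y,Yv\rangle$ has sub-Gaussian increments of size $C|v-v'|$. By (B), with high probability,
$$\sup_{\Sigma^\#}B\le C(\omega^\#+\sqrt\Delta)\qquad\text{for all }\Delta=K,2K,4K,\dots$$

By (4.15), every $v\in\Sigma^\#$ then has $\Delta(v)\le C(\Delta+\sqrt\Delta\,\omega^\#)$. Lemma 7 with $D=I$ and $Q=1$, applied at all dyadic levels, gives $(\omega^\#)^2\le C(\Delta+\sqrt\Delta\,\omega^\#)$. Hence $\omega^\#\le C\sqrt\Delta$, and so $B^2\le C\Delta^\#(v)$.

On $\mathcal V(S)$, Step 1 and (4.15) now yield
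$$\Delta^\#(v)\le(1+C\varepsilon)\Delta(v)+C\sqrt{\varepsilon\Delta(v)\Delta^\#(v)}.$$
Thus $\Delta^\#(v)\le2\Delta(v)$, which proves the claim.

*Step 3: comparison.* On $\mathcal V(S)$, the two steps give
$$\theta(q^+(v)-q(v))\le C\big(NR^2+\sqrt N|R|B\big)\le C\sqrt\varepsilon\,\Delta(v).$$
Since $K\sqrt\varepsilon\to0$, the bound $\theta(q(v)-\tau)\le x-\eta$ implies $\theta(q^+(v)-\tau)\le x$ for large $n$. $\square$

### 4.5 Proof of Theorem 1

By Lemma 5(a), $\mathbb E\,\Xi_n((x,\infty))\to e^{-x}$. So $(\Xi_n)$ is tight and no points escape to $+\infty$. Let $\Xi$ be a subsequential limit. Its intensity is at most $\mu(dx)=e^{-x}dx$. Hence $F_n(x)\to F(x)=\mathbb P(\Xi((x,\infty))=0)$ along the subsequence, and $F$ is continuous.

*Step 1: the lower bound.* We use a standard argument for mixed binomial processes (see Kallenberg, 2017). Let $B\subset B_0=(x_0,\infty)$ be a Borel set, and put $\pi_{k,j}=\mathbb P(\Xi(B_0)=k,\ \Xi(B)=j)$. Identity (4.8) gives
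$$\mu(B)(k-j)\pi_{k,j}=\mu(B_0\setminus B)(j+1)\pi_{k,j+1}.$$
So, given $\Xi(B_0)=k$, the count $\Xi(B)$ is binomial with parameters $k$ and $\mu(B)/\mu(B_0)$. For $x>x_0$, Jensen's inequality yields
$$F(x)=\mathbb E\big(1-e^{x_0-x}\big)^{\Xi(B_0)}\ge\big(1-e^{x_0-x}\big)^{e^{-x_0}}.\tag{4.16}$$
Letting $x_0\to-\infty$ gives $F(x)\ge\exp(-e^{-x})$.

*Step 2: conditioning on a peak.* Fix $x<x'$. By Lemma 2(b), we can choose $\delta\to0$ such that distinct regular peaks share at most $\delta m$ indices. Choose $K$ as in Lemma 9.

Fix $S$, and condition on its eigenvector $u$ and on $r=|Xu|$. Assume $u\in\mathcal D_K$ and $x<h(S)\le x'$. In an orthonormal basis of $\mathbb R^n$ beginning with $Xu/r$, we have
$$W=(ru+b)(ru+b)^\top+Y'^\top Y',\qquad b_S=0,\quad Y'u=0 .$$
By the joint density of the Wishart eigenvalues and orthogonal invariance, $(b,Y')$ has density proportional to
$$\det\big(r^2I-Y_S'^\top Y_S'\big)\,\mathbf 1\{\|Y_S'\|\le r\}$$
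with respect to the standard Gaussian measure on this linear space. Write $\mathbb E_0$ for expectation under that Gaussian measure.

The set $S$ is a peak exactly when
$$\big(r\langle u,v\rangle+\langle b,v\rangle\big)^2+|Y'v|^2\le r^2$$
for all unit $v$ supported on $m$-sets that share at least $m/2$ indices with $S$. This is a convex condition on $(b,Y')$.

Let $f$ be the product of its indicator and the density above. Then $f$ is log-concave and even in $Y'$. It is also invariant under changing the signs of all coordinates outside $S$ in both $b$ and $Y'$. Let $g$ be the indicator of $\{\max_{\mathcal V(S)}q^+\le\tau+x/\theta\}$. It is log-concave, and even in $b$ and in $Y'$ separately.

Apply (A) in the variable $Y'$. By Prékopa's theorem and the symmetries just listed, the two resulting functions of $b$ are even and log-concave. A second application of (A) gives
$$\mathbb E_0fg\ge\mathbb E_0f\;\mathbb E_0g .$$
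Now allow $b_S$ to vary in $u^\perp$. The Gaussian average of $g$ over the other variables is an even log-concave function of $b_S$, so it is largest at $b_S=0$. Thus $\mathbb E_0g$ is at least the probability in Lemma 9. Since $q\le q^+$, we conclude that
$$\mathbb P\Big(\max_{\mathcal V(S)}q\le\tau+x/\theta\ \Big|\ u,\ r,\ S\text{ is a peak}\Big)\ge F_n(x-\eta)-o(1).\tag{4.17}$$

*Step 3: the upper bound.* Count the regular peaks $S$ with $x<h(S)\le x'$, eigenvector in $\mathcal D_K$, and $\max_{\mathcal V(S)}q\le\tau+x/\theta$. By (4.17) and Lemmas 4, 5 and 6, their expected number is at least
$$(e^{-x}-e^{-x'})F(x-\eta)-o(1).$$
At most one peak is counted, because the eigenvector of a second would lie in $\mathcal V(S)$. With high probability, every peak of height above $x$ is regular and has its eigenvector in $\mathcal D_K$. On that event, a counted peak is the highest one. Letting $\eta\downarrow0$, we obtain
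$$F(x')-F(x)\ge(e^{-x}-e^{-x'})F(x).$$
Iterating over fine partitions of $[x,\infty)$ gives $1\ge F(x)\exp(e^{-x})$. With Step 1, this proves $F(x)=\exp(-e^{-x})$.

*Step 4: conclusion.* The equality in (4.16) now shows that $\Xi(B_0)$ is Poisson with mean $\mu(B_0)$. By the binomial property, $\Xi(B)$ is Poisson with mean $\mu(B)$ for every Borel set $B$ bounded below. Since $\mu$ has no atoms, Rényi's characterization (see Kallenberg, 2017) identifies $\Xi$ as the Poisson process with intensity $\mu$.

The maximum $\max_S\lambda(S)$ is convex in $X$, so $F_n$ is log-concave by Prékopa's theorem. The convergence of $F_n(0)$ and $F_n(1)$ therefore gives a uniform exponential bound on the left tail. The right tail is controlled by (4.7). So all moments of
$$\max_Sh(S)=\frac{\beta}{2\ell}\big(T_{m,n,p}-n(1+\tau)\big)$$
converge to those of $G$. Since $\mathbb EG=\gamma_E$, $\operatorname{var}(G)=\pi^2/6$ and $\tau=\beta(1+o(1))$, the theorem follows. $\square$

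### 4.6 Proof of Theorem 2

Here $\beta$ is bounded away from zero. For unit $v$ and $0<y<1$,
$$\mathbb P(q(v)\le-y)\le e^{-nJ(-y)/2},\qquad J(-y)\ge J(y)+\tfrac23y^3 .$$
For $y\ge1$ the probability is zero. So for a small fixed $\varepsilon>0$, we have $\mathbb P(q(v)\le-(1-2\varepsilon)\beta)\le e^{-(1+c)N}$.

A union bound over fixed fine nets, together with (4.3), shows that with high probability $\lambda_m(A_S)\ge-(1-\varepsilon)\beta$ for all $m$-sets $S$. By Theorem 1, $\max_S\lambda(S)=\beta(1+o_p(1))$. Hence $\delta_m=\max_S\lambda(S)$ with high probability, and $F_n(x)\to\exp(-e^{-x})$ gives the result. $\square$

### 4.7 Proof of Theorem 3

For fixed $p$, the matrix $(W-nI)/\sqrt n$ converges in distribution to $\tilde W$ as $n\to\infty$, and its norm has bounded moments of every order. Hence $(T_{m,n,p}-n)/\sqrt n$ converges to $\tilde T_{m,p}$ in distribution and in all moments.

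Choose $n=n(p)$ so large that $N/n\to0$ and that the variables
$$\sqrt{N/n}\,(T_{m,n,p}-\mathbb ET_{m,n,p})\qquad\text{and}\qquad\sqrt N\,(\tilde T_{m,p}-\mathbb E\tilde T_{m,p})$$
differ by at most $1/p$, both in Lévy distance and in variance. Then Assumption 1 holds and $\beta/(2\ell)\sim\sqrt{N/n}$, so Theorem 1 applies. The statement for $-\tilde V_{m,p}$ follows because $-\tilde W$ and $\tilde W$ have the same law. $\square$
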